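# Recovering the central ranking from pairwise marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix $Q$ of pairwise marginals is a sufficient statistic for the generalized Mallows model. The known exact method for extracting the parameters $(\pi_0,\theta)$ from $Q$ is a search, exponential in the worst case, whose speed depends on concentration. We ask whether the search is needed when $Q$ comes from the model, and show that it is not: (1) For every $\theta>0$, the central ranking is computed from $Q$ in $\mathcal O(n^2)$ steps without backtracking, although the majority relation can be cyclic and the Kemeny, Borda and greedy rankings can all be wrong; (2) The same algorithm succeeds with $\mathcal O(\theta_*^{-2}\log n)$ sampled rankings, where $\theta_*=\min(1,\min_j\theta_j)$, and this is optimal. The same number of comparisons per pair also suffices; (3) For arbitrary $\theta\ge0$, any matrix within $\varepsilon/\mathrm{poly}(n)$ of $Q$ yields, in polynomial time, a model within $\varepsilon$ in total variation.

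## 1 Introduction

Suppose that voters rank $n$ items according to a generalized Mallows model, and that all we are told is the fraction $Q_{jl}$ of voters who prefer $j$ to $l$, for each pair. This happens when the ballots have been tallied and discarded, or when each voter was asked about a single pair. It was shown in [Meilă et al., 2007] that $Q$ is a sufficient statistic for the central ranking $\pi_0$ and the dispersion parameters $\theta$ jointly. Their algorithm SEARCHPI finds the Maximum Likelihood (ML) estimate from $Q$ by best-first search. It is fast for concentrated distributions, and was expected to be intractable for diffuse ones.

A sufficient statistic loses no information, but it can lose tractability. Some exponential families are easy to estimate from raw samples, yet cannot be estimated from their sufficient statistics in polynomial time unless RP = NP [Montanari, 2015, Bresler et al., 2014]. This raises our question: *can the map $(\pi_0,\theta)\mapsto Q$ be inverted in polynomial time, whatever the concentration?*

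When all $\theta_j$ are equal, majority vote inverts it. When they differ, majority vote fails (section 3), and a different signal must be found. We find it by comparing the head-to-head result of two items with the result that their average ranks predict. The item that comes earlier in $\pi_0$ does better than predicted, even if it loses the head-to-head vote. Section 4 proves a precise form of this statement and turns it into an algorithm. Section 5 treats sampling error, and section 6 removes all assumptions on $\theta$.

## 2 Background: Generalized Mallows models

We use the model of [Fligner and Verducci, 1986] in the form studied by [Meilă et al., 2007]. In the analysis the items are labeled so that $\pi_0=(1,\dots,n)$. The algorithms do not know this labeling. Write $l\prec j$ if $l$ precedes $j$ in the random ranking $\pi$, and let $V_j$ be the number of $l>j$ with $l\prec j$. The model is

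$$P_{\theta,\pi_0}(\pi)=\prod_{j=1}^{n-1}\frac{e^{-\theta_jV_j}}{\psi_j(\theta_j)},\qquad \psi_j(\theta_j)=\sum_{i=0}^{n-j}e^{-\theta_ji},\qquad\theta_j\ge0. \tag{1}$$

We put $p_j=e^{-\theta_j}$, $\theta_n=0$ and $V_n=0$. The notation $\theta>0$ refers to $\theta_1,\dots,\theta_{n-1}$. The $V_j$ are independent, with $P[V_j=i]\propto p_j^i$ on $\{0,\dots,n-j\}$. Thus $\pi$ is built by inserting $n,n-1,\dots,1$ into a list, item $j$ being placed behind exactly $V_j$ items [Doignon et al., 2004].

A *tail* is a set $S=\{n-m+1,\dots,n\}$, possibly empty. Two facts follow directly from the definition.

**(F1)** For $a\notin S$, the number of items of $S$ preceding $a$ is a function of $V_a,\dots,V_{n-m}$. So is the relative order of the items $a,\dots,n-m$.

**(F2)** If $\theta$ vanishes on an interval of items, reordering that interval in $\pi_0$ does not change the distribution. Indeed, an inverted pair $j<l$ enters the exponent of (1) with weight $\theta_j$.

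Let $Q_{jl}=P[j\prec l]$. For $a\notin S$, the *average rank of $a$ against $S$* is

$$\mu_a=\mu_a(S)=\sum_{l\in S}Q_{la}. \tag{2}$$

The input to our algorithms is a matrix $\hat Q$ with entries in $[0,1]$ and $\hat Q_{jl}+\hat Q_{lj}=1$ for $j\ne l$. A hat marks any quantity computed from $\hat Q$ in place of $Q$, and $\|\cdot\|$ is the largest absolute entry.

## 3 The inversion problem

### 3.1 Parameter estimation

Once $\pi_0$ is known, $\theta_j$ is the solution of the monotone scalar equation

$$E_{\theta_j}V_j=\sum_{l>j}Q_{lj}. \tag{3}$$

Moreover, $Q$ determines the distribution. Since $\ln P_{\theta,\pi_0}(\pi)$ is affine in the indicators $1_{[j\prec l]}$, two models with the same $Q$ have symmetrized Kullback–Leibler divergence zero. The whole difficulty is to find $\pi_0$ among the $n!$ candidates.

### 3.2 The consensus is not the central ranking

Take $n=3$ and $(p_1,p_2)=(4/5,1/99)$. Then $Q_{21}\approx0.587$, $Q_{13}\approx0.734$ and $Q_{23}=0.99$. The majority relation is the linear order $(2,1,3)$, so every rule that respects a transitive majority misses $\pi_0$.

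With $n=4$ and $(p_1,p_2,p_3)=(4/5,3/5,1/99)$, the insertion procedure gives

$$Q\approx\begin{pmatrix}0&.511&.480&.784\\ .489&0&.513&.813\\ .520&.487&0&.990\\ .216&.187&.010&0\end{pmatrix}.$$

Items $1,2,3$ form a majority cycle. The Kemeny consensus, which minimizes the expected Kendall distance, is $(2,3,1,4)$. Sorting by column sums, as in Borda's rule and the heuristic of [Fligner and Verducci, 1988], gives $(3,2,1,4)$. The greedy algorithm of [Cohen et al., 1999] also starts with item 3. These errors persist with infinite data.

In particular, the remark in section 6.1 of [Meilă et al., 2007], that every inversion has probability below $1/2$, does not hold for (1) with unequal parameters. It does hold for the stagewise variant, in which $\theta_j$ is attached to position $j$ of the observed ranking. For that variant, however, $Q$ is not sufficient.

## 4 Exact recovery of $\pi_0$

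### 4.1 The algorithm

A *truncated exponential* is a variable on $[0,1]$ with density proportional to $e^{-\beta s}$, $\beta\ge0$. Its mean $x=1/\beta-1/(e^\beta-1)$ decreases from $1/2$ to $0$ as $\beta$ grows. Let $Y_x$ be the one with mean $x$, and let $h_x$ and $H_x$ be its density and distribution function. With $Y_y$ and $Y'_x$ independent, define

$$\Phi(y,x)=P[Y_y<Y'_x]=E\,H_y(Y_x). \tag{4}$$

Arguments larger than $1/2$ are replaced by $1/2$. The function $\Phi$ is nondecreasing in $x$ and nonincreasing in $y$. It satisfies $\Phi(y,x)+\Phi(x,y)=1$, and $\Phi(1/2,x)=x$ for $x\le1/2$. It is an elementary function of the two rates, which can be found by bisection.

Given a set $S$ of size $m$ and two items $a,b\notin S$, put

$$v_{ab}=\frac{2\mu_a(S)+1+Q_{ba}}{2m+3}. \tag{5}$$

This is a normalized average rank of $a$ against $S\cup\{b\}$. We say that *$b$ goes after $a$* if

$$\hat Q_{ba}<\Phi(\hat v_{ba},\hat v_{ab}). \tag{6}$$

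At most one of $a,b$ goes after the other. Table 1 uses (6) to build $\pi_0$ from the last item to the first. It evaluates $\Phi$ fewer than $n^2/2$ times and makes $\mathcal O(n^2)$ other operations.

**Table 1:** The PEEL algorithm.

> **Initialize** $S=\emptyset$, $\sigma=$ the empty sequence, $\hat\mu_a=0$ for all $a$
>
> **Repeat** $n$ times
>
> 1. *(Select)* Take any $c\notin S$. Scan the other items $b\notin S$ once, and set $c\leftarrow b$ whenever $b$ goes after $c$.
> 2. *(Update)* Put $c$ at the front of $\sigma$, add $c$ to $S$, and set $\hat\mu_a\leftarrow\hat\mu_a+\hat Q_{ca}$ for $a\notin S$.
>
> **Output** $\sigma$

If $S$ is a tail and its next item $n-m$ goes after every other item outside $S$, then Select returns $n-m$. The rest of this section establishes that property.

### 4.2 How an item falls into a tail

The position of $a$ among the items of a tail depends on the parameters of all the items in between. The next proposition shows that these parameters act only by making a single rate random.

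**Proposition 1** *Let $\theta>0$, let $T$ be a tail of size $k\ge1$, and let $a\notin T$. The number $U$ of items of $T$ that precede $a$ is distributed as $\mathrm{Binomial}(k,X)$, where the law of $X$ is a mixture of truncated exponentials.*

**Proof.** Give a list of $M-1$ items the positions $1,\dots,M-1$, with end markers at $0$ and $M$. Inserting an item with parameter $p\in(0,1)$ moves position $i$ to $i+1$ with probability $\alpha(i)=(1-p^i)/(1-p^M)$, and otherwise leaves it fixed. The corresponding operator

$$(\mathcal If)(i)=(1-\alpha(i))f(i)+\alpha(i)f(i+1)$$

takes functions on $\{0,\dots,M+1\}$ to functions on $\{0,\dots,M\}$.

Let $B_{i,M}$ be the $i$-th smallest of $M-1$ independent uniforms on $[0,1]$, with $B_{0,M}=0$ and $B_{M,M}=1$. Put $F_{M,\beta}(i)=Ee^{-\beta B_{i,M}}$. Let $\mathcal C_M$ be the class of functions $\int F_{M,\beta}\,\rho(\beta)d\beta$, where $\rho$ is a probability density on $(0,\infty)$.

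*Geometric sequences belong to $\mathcal C_M$.* Let $g_{M,r}$ be the Gamma density with shape $M$ and rate $r$. If $\beta\sim g_{M,r}$, then $\beta B_{i,M}$ is Gamma with shape $i$ and rate $r$. Hence

$$q^i=\int F_{M,\beta}(i)\,g_{M,r}(\beta)\,d\beta,\qquad q=\frac r{1+r}. \tag{7}$$

*The operator $\mathcal I$ maps $\mathcal C_{M+1}$ into $\mathcal C_M$.* On a geometric sequence,

$$\mathcal I(q^{\,\cdot})(i)=\frac{(q-p^M)\,q^i+(1-q)(pq)^i}{1-p^M}. \tag{8}$$

The coefficient $q-p^M$ can be negative, so positivity needs an argument. Let $\omega=1-p$. For $\lambda>0$, let $G_\lambda$ be a sum of $M+\mathrm{Poisson}(\lambda p/\omega)$ independent exponentials of mean $\omega$. For $r>-1/\omega$,

$$Ee^{-rG_\lambda}=(1+\omega r)^{-M}e^{-r'\lambda},\qquad r'=\frac{pr}{1+\omega r}.$$

With $Z$ an independent exponential of mean 1, define

$$D(\beta,\lambda)=(e^{\lambda-\beta}-p^M)\,1_{[\beta\ge\lambda]}+p^M\,P[Z+G_\lambda\le\beta].$$

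We claim that $D\ge0$. This is clear for $\beta<\lambda$. For $\beta\ge\lambda$ we have $D=e^{\lambda-\beta}-p^MP[Z+G_\lambda>\beta]$, and the transform at $r=-1$ gives

$$P[Z+G_\lambda>\beta]\le Ee^{G_\lambda-\beta}=p^{-M}e^{\lambda-\beta}.$$

Next, for $r>0$,

$$\int_0^\infty e^{-r\beta}D(\beta,\lambda)\,d\beta=\Big(\frac1{1+r}-\frac{p^M}r\Big)e^{-r\lambda}+\frac{p^M(1+\omega r)^{-M}}{r(1+r)}\,e^{-r'\lambda}.$$

Therefore the nonnegative kernel $w(\beta,\lambda)=M\lambda^{M-1}\beta^{-M}D(\beta,\lambda)/(1-p^M)$ satisfies

$$\int g_{M+1,r}(\beta)\,w(\beta,\lambda)\,d\beta=\frac{(q-p^M)\,g_{M,r}(\lambda)+(1-q)\,g_{M,r'}(\lambda)}{1-p^M}.$$

Multiply by $F_{M,\lambda}(i)$ and integrate over $\lambda$. Since $r'/(1+r')=pq$, equation (7) turns the right side into (8). By (7) again, (8) also equals $\int g_{M+1,r}(\beta)(\mathcal IF_{M+1,\beta})(i)\,d\beta$. This holds for all $r>0$, so uniqueness of Laplace transforms gives

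$$(\mathcal IF_{M+1,\beta})(i)=\int w(\beta,\lambda)F_{M,\lambda}(i)\,d\lambda\quad\text{for almost every }\beta.$$

Taking $i=0$ shows that $w(\beta,\cdot)$ is a probability density. Thus $\mathcal I\mathcal C_{M+1}\subset\mathcal C_M$.

*Conclusion.* Follow the positions $i=0,\dots,k+1$ of the list $T$ through the insertions, and let $J_i$ be their values just before $a$ is inserted. The function $f(i)=E\,p_a^{J_i}$ is obtained from a geometric sequence by one application of an operator $\mathcal I$ for each item between $a$ and $T$. So $f=\int F_{k+1,\beta}\,\rho(\beta)d\beta$ for some density $\rho$. As $J_{k+1}=n-a+1$, we get for $1\le i\le k$

$$P[U\ge i]=P[V_a\ge J_i]=\frac{f(i)-f(k+1)}{1-f(k+1)}=\frac{\int E[e^{-\beta B_{i,k+1}}-e^{-\beta}]\,\rho(\beta)d\beta}{\int(1-e^{-\beta})\,\rho(\beta)d\beta}.$$

The last expression is $P[B_{i,k+1}<X]$, where $X$ is an independent truncated exponential whose rate has density proportional to $(1-e^{-\beta})\rho(\beta)$. This equals $P[\mathrm{Binomial}(k,X)\ge i]$. □

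### 4.3 The comparison inequality

We need some properties of truncated exponentials. Part (i) below is the classical two-crossing argument [Karlin and Novikoff, 1963]; see also [Shaked, 1980].

**Proposition 2** *(i) Let $f$ be a density on $[0,1]$ with mean $x\le1/2$, and let $\phi$ be continuous and concave. If $f$ is log-convex, then $\int\phi f\le E\phi(Y_x)$. If $f$ is log-concave, the reverse inequality holds.*

*(ii) Let $0<x\le1/2$ and $y>0$. Then, at $(y,x)$,*

$$\partial_x\Phi\ge-\partial_y\Phi\ \text{ if }x\le y,\qquad \partial_x\Phi\le-\partial_y\Phi\ \text{ if }y\le x,\qquad \partial_x\Phi-\partial_y\Phi\ge\frac1{12\max(x,y)}.$$

**Proof.** (i) If $f$ is log-convex, then $\{f<h_x\}$ is an interval. We may assume it is nondegenerate, since otherwise $f=h_x$ almost everywhere. Let $\ell$ be the affine function that agrees with $\phi$ at its ends. Then $(\phi-\ell)(f-h_x)\le0$ on $(0,1)$, and $\int\ell\,(f-h_x)=0$. In the log-concave case use the interval $\{f>h_x\}$.

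(ii) For $y>1/2$ we have $\Phi=x$ and the claims are immediate. So let $x,y\le1/2$, with one-sided derivatives at $1/2$. By antisymmetry we may assume $x\le y$.

Mixtures of truncated exponential densities are log-convex, by Hölder's inequality, and $H_y$ is concave. Hence (i) shows that $\Phi$ is concave in $x$. By antisymmetry it is convex in $y$. Since $\Phi=1/2$ on the diagonal, comparison with chords gives, for $x<y$,

$$\partial_x\Phi(y,x)\ \ge\ \frac{1/2-\Phi(y,x)}{y-x}\ \ge\ -\partial_y\Phi(y,x)\ \ge\ 0.$$

For $x=y$ the two derivatives are opposite.

By concavity, it remains to bound $\partial_x\Phi(y,y)=\mathrm{Cov}(H_y(Y),Y)/\mathrm{Var}\,Y$, where $Y=Y_y$. The variable $H_y(Y)$ is uniform and $H_y$ is $h_y(0)$-Lipschitz, so the covariance is at least $1/(12h_y(0))$. Integrating $1-H_y(s)\le h_y(s)/h_y(0)$ gives $y\le1/h_y(0)$.

Finally, the law of $Y-s$ given $Y>s$ is that of $Y$ given $Y<1-s$. So $E(Y-s)_+\le yP[Y>s]$, and integrating over $s$ gives $EY^2\le2y^2$. The ratio is therefore at least $(y/12)/y^2$. □

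Now fix a tail $S$ of size $m\ge0$, its next item $b=n-m$, and an item $a<b$. With $\mu$ taken against $S$, write

$$z=Q_{ba},\qquad t=\frac{\mu_b+1}{m+2},\qquad u=\frac{\mu_a+z}{m+1},\qquad d=1-t-u. \tag{9}$$

**Proposition 3** *For all $\theta\ge0$ we have $t,u\in(0,1/2]$ and*

$$u\le z\le\Phi(t,u). \tag{10}$$

*If $m\ge1$, then also $z-u\ge(1-p_b)u/6$.*

**Proof.** Positivity of $t$ and $u$ is clear. For the rest we may assume $\theta>0$, by continuity. Apply Proposition 1 to $T=S\cup\{b\}$. Then $EX=EU/(m+1)=u$, and $X$ has a nonincreasing log-convex density. In particular $u\le1/2$.

By (F1), $U$ is independent of $V_b$. Also, $b\prec a$ exactly when $V_b+1\le U$. Hence $z=P[B<X]$, where $B=B_{V_b+1,m+2}$ is independent of $X$. The mean of $B$ is $t$. With $\omega=1-p_b$, its density is proportional to

$$\sum_i p_b^i\binom mi s^i(1-s)^{m-i}=(1-\omega s)^m,$$

which is nonincreasing and log-concave. So $t\le1/2$, and the distribution function $H$ of $B$ is concave, with $H(s)\ge s$. Thus $z=EH(X)\ge u$. Using both halves of Proposition 2(i),

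$$z=EH(X)\le EH(Y_u)=1-EH_u(B)\le1-EH_u(Y_t)=\Phi(t,u).$$

If $m\ge1$, the likelihood ratio order shows that $H$ is at least its value for $m=1$. That value is $s+\omega s(1-s)/(2-\omega)$. Moreover $EX^2\le2u/3$, because $2s/3-s^2$ has integral zero, changes sign once from $+$ to $-$, and is weighted by a nonincreasing density. Hence $z-u\ge\omega E[X(1-X)]/2\ge\omega u/6$. □

### 4.4 The margin of the test

Inequality (10) treats $a$ and $b$ differently. The normalization (5) makes it symmetric and gains a margin proportional to $d$.

**Proposition 4** *In the setting of (9), let $L=2m+3$ and $\bar\mu=\max(\mu_a,\mu_b)$. Suppose that*

$$|\hat v_{ab}-v_{ab}|\le\frac d{4L},\qquad|\hat v_{ba}-v_{ba}|\le\frac d{4L},\qquad|\hat Q_{ba}-z|<\frac d{120(\bar\mu+1)}.$$

*Then $b$ goes after $a$.*

**Proof.** Substituting (9) into (5) gives

$$v_{ab}=u+\frac{1-z-u}L=u+\zeta+\frac d{2L},\qquad v_{ba}=t+\frac{t-z}L=t+\zeta-\frac d{2L},$$

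where $L\zeta=(1/2-z)+(t-u)/2$. Put $x_0=u+\zeta$ and $y_0=t+\zeta$. Both $v_{ab}$ and $v_{ba}$ are at least $1/L$. Since $z\ge u$, also $v_{ab}\le u+(1-2u)/3\le1/2$. Hence $0<x_0\le1/2$ and $y_0>0$.

We first show that $\Phi(y_0,x_0)\ge z$. There are three cases.

- If $u\le t$, then $z\le\Phi(t,u)\le1/2$, so $\zeta\ge0$. By Proposition 2(ii), adding $\zeta$ to both arguments does not decrease $\Phi$, and (10) applies.
- If $u>t$ and $\zeta\le0$, the same conclusion follows from the second inequality of Proposition 2(ii).
- If $u>t$ and $\zeta>0$, then $z<1/2$, while $y_0<x_0$ gives $\Phi(y_0,x_0)\ge1/2$.

Now move along $(y_0-s,\,x_0+s)$ for $0\le s\le d/(4L)$. The second coordinate stays below $v_{ab}\le 1/2$. Both coordinates stay positive and at most $(2\bar\mu+5/2)/L\le5(\bar\mu+1)/(2L)$. By Proposition 2(ii), $\Phi$ grows at rate at least $L/(30(\bar\mu+1))$. Therefore

$$\Phi(\hat v_{ba},\hat v_{ab})\ge\Phi\Big(v_{ba}+\frac d{4L},\,v_{ab}-\frac d{4L}\Big)\ge z+\frac d{120(\bar\mu+1)}>\hat Q_{ba}.\qquad\square$$

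To bound $d$ from below, define for a tail $S$ of size $m\ge1$ and $a\notin S$

$$e_a=e_a(S)=\frac12-\frac{\mu_a(S)}m,\qquad\vartheta_a=\max_{a\le l\le n-m}\theta_l. \tag{11}$$

**Proposition 5** *For all $\theta\ge0$,*

$$e_a\ge\tfrac16\tanh(m\theta_a/2)\qquad\text{and}\qquad e_a\ge\frac{\min(\vartheta_a,1)}{24n}.$$

**Proof.** If $a<b=n-m$, then in the notation (9)

$$e_a(S)=e_a(S\cup\{b\})+\frac{z-u}m,\qquad e_a(S\cup\{b\})=\frac12-u. \tag{12}$$

By (10), $e_a$ does not increase as the tail grows. So $e_a(S)\ge1/2-EV_a/k$, where $k=n-a\ge m$.

Let $\Delta=k/2-V_a$. Then $E\Delta=E[\,|\Delta|\tanh(\theta_a|\Delta|)\,]$. The law of $|\Delta|$ is its law at $\theta_a=0$, reweighted by the increasing function $\cosh(\theta_a|\Delta|)$. So this expectation is at least its value for uniform $V_a$. By concavity of $\tanh$,

$$E\Delta\ge\frac{k(k+2)}{12}\cdot\frac{\tanh(\theta_ak/2)}{k/2}\ge\frac k6\tanh(\theta_ak/2).$$

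This proves the first bound. Since $\tanh(1/2)/6>1/13$, it also gives $e_a\ge\min(\theta_a,1)/13$.

Now let $a<l\le n-m$. Apply (12) and the last claim of Proposition 3 to the tail $\{l+1,\dots,n\}\supset S$. For some $u\in(0,1/2]$,

$$e_a(S)\ge\frac12-u+\frac{(1-p_l)u}{6n}\ge\frac{1-p_l}{12n}\ge\frac{\min(\theta_l,1)}{24n}.\qquad\square$$

We can now prove the main result. Let $\theta_*=\min(1,\theta_1,\dots,\theta_{n-1})$ and $\kappa_m=\min(m+1,1/\theta_*)$.

**Proposition 6** *Let $\theta>0$. PEEL outputs $\pi_0$ provided that, for every tail $S$ and every $a\notin S$,*

$$\|\hat Q-Q\|\le\frac{\theta_*}{4000}\qquad\text{and}\qquad|\hat\mu_a(S)-\mu_a(S)|\le\frac{\theta_*\kappa_{|S|}}{200}. \tag{13}$$

*In particular it does so whenever $\|\hat Q-Q\|\le\eta_*=\min\big(\theta_*/4000,\,1/(200n)\big)$, and hence when $\hat Q=Q$.*

**Proof.** Suppose by induction that $S$ is a tail of size $m$. Let $a<b=n-m$ and $\kappa=\kappa_m\ge1$. Since $\theta_*\kappa\le1$, Proposition 5 gives

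$$d\ge\tfrac12-u=e_a(S\cup\{b\})\ge\tfrac16\tanh(\theta_*\kappa/2)\ge\theta_*\kappa/13.$$

Also $\mu_a\le m$ and $\mu_a\le EV_a\le1/\theta_*$, and likewise for $b$. So $\bar\mu+1\le2\kappa$, and

$$\frac d{120(\bar\mu+1)}\ge\frac{\theta_*}{3120}.$$

By (13), the errors in $Lv_{ab}$ and $Lv_{ba}$ are at most $\theta_*\kappa/100+\theta_*/4000\le d/4$. By Proposition 4, $b$ goes after every $a<b$, so Select returns $b$.

The last statement follows from $m\eta_*\le\theta_*\kappa_m/200$. □

The gap between $\theta_*/3120$ and $\theta_*/4000$ shows that $\Phi$ need only be evaluated to within a constant multiple of $\theta_*$.

## 5 Statistical aspects

### 5.1 Number of samples

A *comparison* is the relative order of one given pair in a fresh draw from the model.

**Proposition 7** *Let $\theta>0$. Let $\hat Q$ be the empirical matrix of either $N$ independent rankings, or $N$ independent comparisons of each pair. There is an absolute constant $C$ such that, if $N\ge C\theta_*^{-2}\ln(n/\delta)$, then PEEL outputs $\pi_0$ with probability at least $1-\delta$.*

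**Proof.** Hoeffding's inequality gives the first part of (13). For the second, fix a tail $S$ of size $m$ and $a\notin S$, and let $\kappa=\kappa_m$. Then $\hat\mu_a$ is an average of $N$ independent copies of a count $W$ with mean $\mu_a\le\kappa$. We check that $Ee^{W/(2\kappa)}\le2$.

For rankings, $W\le\min(m,V_a)$. If $\kappa=m+1$, the expectation is at most $e^{1/2}$. Otherwise it is at most $Ee^{\theta_*V_a/2}\le1+e^{-\theta_*/2}$, by comparison with an untruncated geometric variable.

For comparisons, $W$ is a sum of independent Bernoulli variables. The expectation is then at most $\exp(\kappa(e^{1/(2\kappa)}-1))\le\exp(e^{1/2}-1)<2$.

Under this moment condition, Bernstein's inequality [Vershynin, 2018, section 2.8] states that $P[|\hat\mu_a-\mu_a|>s\kappa]\le2e^{-cNs^2}$ for $0<s\le1$, with $c>0$ absolute. Take $s=\theta_*/200$, and a union bound over the at most $n^2$ pairs $(S,a)$. □

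For constant $\delta$ and large $n$, the number of rankings is optimal up to the constant. This holds even against estimators that see the raw rankings and know $\theta$, by the following standard argument. Take all $\theta_j=\theta_*$, and consider the $n-1$ central rankings obtained from the identity by one adjacent swap. Each of these models has divergence $\theta_*\tanh(\theta_*/2)\le\theta_*^2/2$ from the one centered at the identity. By Fano's inequality, the average probability of identifying the right one is at most $(N\theta_*^2/2+\ln2)/\ln(n-1)$.

### 5.2 Maximum likelihood without search

**Proposition 8** *Let $\theta>0$, and let $\hat Q$ be the empirical matrix of a sample of rankings. If $\|\hat Q-Q\|\le\xi=\eta_*^4/(5n^3)$, then the output of PEEL is the unique central ranking that maximizes the likelihood jointly with the dispersion parameters. This holds with probability at least $1-\delta$ once $N\ge\xi^{-2}\ln(n/\delta)$.*

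**Proof.** For a candidate $\sigma$, the average log-likelihood, maximized over nonnegative dispersions, is

$$l(\sigma;\hat Q)=-\sum_j\chi_j\Big(\sum_{k>j}\hat Q_{\sigma_k\sigma_j}\Big),\qquad\chi_j(v)=\inf_{s\ge0}\,[sv+\ln\psi_j(s)],$$

where $\sigma_j$ is the $j$-th item of $\sigma$. Each $\chi_j$ is concave and nondecreasing, with $\chi_j(0)=0$. Since $\ln\psi_j(s)\le1/s$, we have $\chi_j(v)\le2\sqrt v$. Hence $|\chi_j(v)-\chi_j(v')|\le2|v-v'|^{1/2}$, and

$$|l(\sigma;\hat Q)-l(\sigma;Q)|\le2n^{3/2}\sqrt\xi<\eta_*^2.$$

Let $\sigma\ne\pi_0$ and $\theta'>0$, and let $Q'$ be the matrix of $P_{\theta',\sigma}$. PEEL outputs $\sigma$ on $Q'$, so Proposition 6 forces $\|Q'-Q\|>\eta_*$. By Pinsker's inequality,

$$l(\pi_0;Q)-l(\sigma;Q)=\inf_{\theta'>0}\mathrm{KL}(P_{\theta,\pi_0}\,\|\,P_{\theta',\sigma})\ge2\eta_*^2.$$

So $\pi_0$ is the unique maximizer of $l(\cdot\,;\hat Q)$, and it is also the output of PEEL. The sample size follows from Hoeffding's inequality. □

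## 6 Vanishing parameters

If some $\theta_j$ are zero or tiny, $\pi_0$ cannot be identified, but one can still ask for the distribution. The danger is that one harmless mistake leaves $S$ different from a tail, after which errors could compound. We prevent this by adding whole blocks of items with tiny parameters at once, so that $S$ always remains a tail.

### 6.1 A first-order statistic

For a tail $S$ of size $m\ge1$ and distinct $a,b\notin S$, let

$$c_{ab}=Q_{ab}-\tfrac12-e_a+e_b=-c_{ba},\qquad c_{bb}=0. \tag{14}$$

**Proposition 9** *(i) Setting to zero any set of parameters, each at most $\vartheta$, changes the model by at most $n^2\vartheta/8$ in total variation. In particular $e_a\le n^2\vartheta_a/8$.*

*(ii) If $a<b\le n-m$, then $|c_{ab}-\theta_b/12|\le n^4\vartheta_a^2/32$.*

**Proof.** Multiply the parameters in question by $s\in[0,1]$, and let $\mathcal H=\sum\theta_lV_l$ be their contribution to the exponent at $s=1$. Its range is at most $R=n^2\vartheta/2$. For a function $f$ with values in $[0,1]$,

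$$\Big|\frac{d}{ds}Ef\Big|=|\mathrm{Cov}(f,\mathcal H)|\le\frac R4,\qquad\Big|\frac{d^2}{ds^2}Ef\Big|=\big|E[(f-Ef)(\mathcal H-E\mathcal H)^2]\big|\le\frac{R^2}4.$$

The first bound gives the total variation claim. By (F1), $e_a$ and $c_{ab}$ depend only on $\theta_a,\dots,\theta_{n-m}$. So we may set all other parameters to zero and expand around the uniform distribution, where $e_a=c_{ab}=0$. This completes (i).

For (ii), $c_{ab}+1/2$ is the average over $r\in S$ of $Ef_r$, where

$$f_r=1_{[a\prec b]}+1_{[b\prec r]}+1_{[r\prec a]}-1\in\{0,1\}.$$

Under the uniform law, $f_r$ has covariance $1/4-1/12-1/12=1/12$ with each of its three indicators. It has covariance zero with the indicator of any pair not contained in $\{a,b,r\}$, because the contributions $\pm1/12$ cancel. Up to a constant, $-\mathcal H=\sum_{j<l}\theta_j1_{[j\prec l]}$. The derivative at $s=0$ is therefore $(\theta_a+\theta_b-\theta_a)/12$, and the Taylor remainder is at most $R^2/8$. □

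### 6.2 Learning the distribution

Fix $\varepsilon\in(0,1)$, and put $K=7n^3$ and $\tau=\varepsilon/(16K^8)$.

**Table 2:** The BLOCKPEEL algorithm.

> **Initialize** $S=\{s\}$ and $\sigma=(s)$, where $s$ minimizes $\max_{a\ne s}\hat Q_{sa}$
>
> **Repeat** until $S$ contains all items
>
> Let $A_i=\{a\notin S:\hat e_a\le K^i\tau\}$ for $i=1,2,3$.
>
> 1. If $\hat c_{ab}>\tau$ for some $a,b\in A_2$, take the block $\{l\in A_3:\hat c_{lb}\le\tau/2\}$.
> 2. Otherwise, if $A_1\ne\emptyset$, take the block $A_1$.
> 3. Otherwise, take the single item returned by Select.
>
> Add the items taken to $S$, and put them at the front of $\sigma$ in any order.
>
> **Output** $\sigma$, and $\hat\theta$ solving (3) for $\sigma$ and $\hat Q$, with the right side clipped to $[0,(n-j)/2]$ (a zero mean gives $\hat\theta_j=\infty$).

The algorithm makes $\mathcal O(n^3)$ operations and evaluations of $\Phi$, and solves $n-1$ scalar equations.

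**Proposition 10** *For every $\pi_0$ and every $\theta\ge0$, if $\|\hat Q-Q\|\le\eta=\varepsilon/(1600K^9)$, then the output of BLOCKPEEL satisfies $\mathrm{TV}(P_{\hat\theta,\sigma},P_{\theta,\pi_0})\le\varepsilon$.*

**Proof.** *Initialization.* By Proposition 5, $Q_{na}\le1/2$ for all $a$. So if $s\ne n$, then $Q_{sn}\le1/2+2\eta$, that is, $e_s(\{n\})\le2\eta$. By Proposition 5 again, $\theta_s,\dots,\theta_{n-1}\le48n\eta$. Setting these to zero changes the model by at most $6n^3\eta$. By (F2) we may then relabel so that $s$ is last. From now on we work with this modified model, for which $\{s\}$ is a tail and $\|\hat Q-Q\|\le K\eta=\tau/100$.

*Invariant.* We show that each round extends a tail $S$ to a longer tail, and that all items taken in cases 1 and 2 have parameters at most $48nK^2\tau$.

The errors in $\hat e$ and $\hat c$ are at most $\tau/100$ and $3\tau/100$. Let $a\in A_i$, so that $e_a\le2K^i\tau$. Propositions 5 and 9(i) give

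$$\vartheta_a\le48nK^i\tau,\qquad\hat e_l\le6n^3K^i\tau+\tau/100\le K^{i+1}\tau\quad\text{for }a\le l\le n-m. \tag{15}$$

For $a\in A_3$ and $a<b\le n-m$, the remainder in Proposition 9(ii) is at most $72n^6K^6\tau^2\le2K^8\tau^2\le\tau/8$. Hence

$$|\hat c_{ab}-\theta_b/12|\le\tau/4. \tag{16}$$

*Case 1.* If $b<a$, then (16) would give $\hat c_{ab}=-\hat c_{ba}\le\tau/4$. So $a<b$, and $\theta_b/12>3\tau/4$. By (16), every $l\in A_3$ with $l<b$ has $\hat c_{lb}>\tau/2$. Every $l$ with $b\le l\le n-m$ lies in $A_3$ by (15), and has $\hat c_{lb}=-\hat c_{bl}\le\tau/4$. So the block is exactly $\{b,\dots,n-m\}$, and (15) bounds its parameters.

*Case 2.* Let $a=\min A_1$. Every $l$ with $a<l\le n-m$ lies in $A_2$ by (15). Since case 1 does not apply, $\hat c_{al}\le\tau$, and (16) gives $\theta_l\le15\tau$. Thus $\vartheta_l\le15\tau$ for all such $l$, and $\hat e_l\le15n^2\tau/8+\tau/100\le K\tau$. So $A_1=\{a,\dots,n-m\}$, and (15) bounds its parameters.

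*Case 3.* The next item $b=n-m$ has $\hat e_b>K\tau$. For every $a<b$,

$$d\ge\frac12-t=\frac{m\,e_b}{m+2}\ge2n^3\tau.$$

The errors in $Lv_{ab}$ and $Lv_{ba}$ are at most $(2m+1)\tau/100\le d/4$. Since $\bar\mu+1\le n$, also $\tau/100<d/(120(\bar\mu+1))$. By Proposition 4, Select returns $b$.

*Conclusion.* Set to zero the parameters of all blocks from cases 1 and 2, and call the resulting model $P^\circ$. By (F2), $\sigma$ is a central ranking of $P^\circ$. By Proposition 9(i), $P^\circ$ is within $6n^3\eta+6n^3K^2\tau\le K^3\tau$ of the original model. Likewise, its matrix is within $\tau/100+6n^3K^2\tau\le K^3\tau$ of $\hat Q$.

Hence the means of the $j$-th factors of $P^\circ$ and $P_{\hat\theta,\sigma}$ differ by at most $(n-j)K^3\tau$. These two truncated geometric laws are stochastically ordered and integer valued, so their total variation distance is at most the difference of their means. Summing over $j$, the total error is at most $(1+n^2/2)K^3\tau\le\varepsilon$. □

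By Hoeffding's inequality, it follows that every generalized Mallows model can be learned to accuracy $\varepsilon$ from $\mathrm{poly}(n)\,\varepsilon^{-2}\ln(1/\delta)$ pairwise comparisons, in polynomial time and with probability at least $1-\delta$.

## 7 Related work and Discussion

This paper starts from the sufficiency of $Q$ and the exact search of [Meilă et al., 2007]. In the forward direction, [Meilă, 2025] computes entropies and crossentropies of given generalized Mallows models in polynomial time. The idea of asking whether a sufficient statistic is also sufficient computationally comes from [Montanari, 2015] and [Bresler et al., 2014], who answer it negatively for certain graphical models. Proposition 10 answers it positively here. It does so although the model is a union of $n!$ exponential families, so that the usual convex moment matching is not available.

For equal parameters much was known. The ML ranking is NP-hard to compute in the worst case [Bartholdi et al., 1989], but can be computed efficiently on samples from the model [Braverman and Mossel, 2009]. Majority-based rules recover $\pi_0$ from logarithmically many rankings [Caragiannis et al., 2016]. Estimation from comparisons or incomplete rankings is studied in [Lu and Boutilier, 2014, Busa-Fekete et al., 2014, Fotakis et al., 2021]. The recovery guarantees in this line use the agreement of pairwise majorities with $\pi_0$, which section 3.2 shows can fail for unequal parameters. Proposition 7 attains the equal-parameter rate without that agreement.

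The closest work on unequal parameters is [Busa-Fekete et al., 2019]. It gives tight sample bounds for learning from complete rankings, and states a logarithmic bound for the central ranking as an extension of [Caragiannis et al., 2016]. Our algorithms use $Q$ alone, and Proposition 10 needs no lower bound on $\theta$. We know of no earlier polynomial-time inversion of $Q$ valid for all parameters, and no earlier form of Proposition 1 or of inequality (10).

Our guarantees require the input to be close to the matrix of some model. They say nothing about ML estimation on arbitrary data, which SEARCHPI does solve. The polynomials in Propositions 8 and 10 are large and have not been optimized. We also do not claim that the number of pairwise comparisons in Proposition 7 is optimal. It would be interesting to know whether an adaptive choice of pairs can reduce it to nearly linear in $n$, and whether an inequality like (10) survives for mixtures.
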